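# A Sharp Snapshot Threshold for Consistency of the Bayesian Predictive Density Criterion on Growing Linear Arrays

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian predictive density (BPD) criterion counts coherent and noncoherent sources, and its consistency theorem concerns a fixed array. We let the size $N$ of a uniform linear array vary with the number $M\ge 2N$ of snapshots. A fixed number $q\le N/2$ of arbitrarily correlated Gaussian sources is observed in white Gaussian noise. The sources are a fixed fraction of a beamwidth apart and have array signal-to-noise ratios of at least $M^{-1/2+\eta}$, for some $\eta>0$. We prove that the probability of correct detection tends to one if and only if

$$\frac{M}{N(\log N)^{\gamma_q}}\to\infty,\qquad \gamma_q=1+\max_{d=1,2,\dots}\frac{d-2}{d(d+2q)}\le\frac98 .$$

Adding $(\log\log N)^2$ per source to the penalty restores consistency for all $M\ge2N$.

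## I. Introduction

Information criteria are the standard means of counting the sources that reach an array. The eigenvalue forms of AIC and MDL [2, 3] estimate the rank of the signal covariance, so they count a coherent group as one source. Wax [4] overcame this by fitting the number and the directions together. Cho and Djurić [1] kept his data term and derived the BPD penalty, which depends on both $N$ and $M$. Their theorem states that the probability of correct detection tends to one as $M\to\infty$, with the array and the sources fixed.

For fixed models, penalties of order $\log\log M$ are now known to suffice in considerable generality [5]. When $N$ grows with $M$, consistency conditions are known for eigenvalue criteria [6, 7]. Those criteria still cannot count coherent sources, and they miss sources whose eigenvalues do not separate from the noise [8]. The large-array analyses of direction estimators in [9, 10] take the number of sources as known. For sinusoids in a single record, the cost of searching over frequency is analyzed in [11]. We know of no consistency theorem for the criteria of [1] or [4] on a growing array.

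This leaves open whether the BPD penalty depends on $N$ in the right way. For a fixed number of separated, possibly very weak sources and $M\ge2N$, we find the exact condition for consistency of the unmodified criterion, searched over all orders below $N$ and all directions. The criterion fails when $M$ is proportional to $N$, and even when $M=N\log N$. The failure is caused by groups of spurious directions, and a small correction removes it. For growing arrays, consistency means convergence in probability.

The proofs use several known ideas. We compare Wishart submatrices with Gaussian matrices as in [12] (see also [13]), apply a truncated second moment method as in submatrix detection [14], and use interpolating polynomials of the type in [15].

Section II gives the model, Section III the results, Section IV examples, and Section V conclusions. The proofs are in the appendices.

## II. Problem Formulation

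Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ with its circular distance, and let $a(\theta)=N^{-1/2}(1,e^{i\theta},\dots,e^{i(N-1)\theta})^T$. The $M$ snapshots are independent, centered, circular complex Gaussian vectors with covariance

$$R_0=\sigma^2(I+ASA^H),\qquad A=[a(\theta_1^0),\dots,a(\theta_q^0)].$$

Their sample covariance is $\hat R$. The matrix $S\succeq0$ may have any rank. Its entry $S_{jj}$ is the array signal-to-noise ratio (SNR) of source $j$, which is $N$ times its SNR per sensor. The criterion is scale invariant, so we take $\sigma=1$.

**Assumption H.** The integer $q\ge0$ and the number $\eta\in(0,\frac12)$ are fixed, and $M\to\infty$. The quantities $N,\theta^0,S$ may depend on $M$, subject to

$$\max(2,2q)\le N\le M/2,\qquad |\theta_j^0-\theta_{j'}^0|\ge\eta/N\ \ (j\ne j'),\qquad S_{jj}\ge M^{-1/2+\eta}.$$

Identify $f\in\mathbb C^N$ with the polynomial $\sum_pf_pz^p$, so that $a(\theta)^Hf=N^{-1/2}f(e^{-i\theta})$. For $\theta\in\mathbb T^k$, let $\Phi_\theta(z)=\prod_j(z-e^{-i\theta_j})$. Let $V_\theta$ be the orthogonal complement of the multiples of $\Phi_\theta$ of degree below $N$, and let $P_\theta$ project onto it. For distinct entries, $V_\theta$ is the span of the steering vectors. Repeated entries only add limits of such spans.

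We write $\mathcal V_k=\{V_\theta:\theta\in\mathbb T^k\}$, $V_0=V_{\theta^0}$ and $V_1=V_{(\theta^0,\theta^0)}$, with projections $P_0,P_1$. The compression of a matrix $H$ to a subspace $U$ is $H_U$.

The BPD estimate [1, (38)–(39)] is any minimizer $(\hat q,\hat\theta)$, over $0\le k<N$ and $\theta\in\mathbb T^k$, of

$$(M-N+1)\log D(V_\theta)+T(k),\qquad D(V)=\det\hat R_V\,\Big(\frac{\operatorname{tr}\hat R_{V^\perp}}{N-k}\Big)^{N-k},\tag{1}$$

where

$$\begin{aligned}T(k)={}&(M-N+1)(N-k)\log(N-k)+\log\frac{\Gamma((N-1)(N-k))}{\Gamma(M(N-k))}\\&+\sum_{l=0}^{k-1}\log\frac{\Gamma(N-1-l)}{\Gamma(M-l)}+\log\binom Nk .\end{aligned}\tag{2}$$

Throughout,

$$\ell=\log N,\qquad c=(N-1)/M,\qquad s=1-c,\qquad \nu_d=qd+d^2/2 .$$

Positive constants $C,\kappa$ may change between occurrences and depend only on quantities declared fixed. "W.h.p." means with probability tending to one.

## III. Consistency of the BPD Criterion

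We first identify the penalty. Let $\mathcal M(V)$ be the set of positive definite matrices that leave $V$ invariant and are scalar on $V^\perp$. Let $\Lambda(V)$ be the maximum over $\mathcal M(V)$ of the log-likelihood ratio against $R_0$, and let $\Lambda_k=\max_{V\in\mathcal V_k}\Lambda(V)$. Since $\Lambda(V)+M\log D(V)$ does not depend on $V$, the estimate $\hat q$ maximizes $s\Lambda_k-T(k)$. Also $\Lambda_k\ge0$ for $k\ge q$.

Put $Q=R_0^{-1/2}\hat RR_0^{-1/2}$, $W=\sqrt M(Q-I)$ and $h(x)=x-1-\log x$. For a subspace $U$ of dimension $r$, define

$$Z(U)=M\operatorname{tr}h(Q_U)+Y(U),\qquad Y(U)=M(N-r)\,h\Big(\frac{\operatorname{tr}Q_{U^\perp}}{N-r}\Big),$$

with $Y=0$ if $r=N$. The model $\mathcal M(U)$ increases with $U$, and whitening preserves it when $U\supset V_0$. Hence

$$\Lambda(V)\le\Lambda(U)=Z(U)\qquad\text{if }U\supset V+V_0.\tag{3}$$

For deterministic $U$, Bartlett's decomposition of the complex Wishart matrix $MQ_U$ gives

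$$Z(U)=\xi+\sum_{l=0}^{r-1}Mh(\xi_l/M)+M'h(\xi'/M'),\qquad M'=M(N-r).\tag{4}$$

Here $\xi,\xi_l,\xi'$ are independent gamma variables with shapes $\binom r2$, $M-l$ and $M'$. Let $F(x,l)=x\log x-x-\log\Gamma(x-l)$, $0<u<1$ and $\epsilon=1-u$. If $\epsilon M>r-1$, the gamma integral gives

$$K_r(u):=\log\mathbb Ee^{uZ(U)}=\sum_{l=0}^{r-1}[F(M,l)-F(\epsilon M,l)]+[F(M',0)-F(\epsilon M',0)].\tag{5}$$

The last bracket is absent if $r=N$. Comparison with (2) shows that

$$T(k)=K_k(s)+\log\binom Nk+\text{a term independent of }k.\tag{6}$$

This reflects the fact that, at fixed directions, (1) is a fractional Bayes factor in the sense of [16].

By Binet's formula, $F(x,l)=\frac12\log\frac{x}{2\pi}+\sum_{j=1}^l\log(x-j)-\mu(x)$, where $\mu$ decreases and $0<\mu(x)<1/(12x)$. Therefore

$$0\le K_r(u)-\frac{r^2+1}{2}\log\frac1\epsilon\le\frac{C(r+1)^3}{\epsilon M}.\tag{7}$$

The left inequality holds for $r<N$, and the right one for $\epsilon M\ge3r/2$. When $N\to\infty$, it follows that for $d\ge1$

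$$\operatorname{pen}(d):=T(q+d)-T(q)\ge\nu_d\log(1/c)+d\log(N/d)-Cd.\tag{8}$$

For $d\le\ell^2$ the reverse inequality also holds, with $+Cd$ in place of $-Cd$.

**Theorem 1.** Assume H, and let $\gamma_q=1+\max_{d=1,2,\dots}\frac{d-2}{d(d+2q)}$.

(a) $\Pr(\hat q=q)\to1$ if and only if $M/(N\ell^{\gamma_q})\to\infty$.

(b) If $M/(N\ell^{\gamma_q})\to0$, then $\Pr(\hat q>q)\to1$.

(c) In all cases $\Pr(\hat q<q)\to0$. If $N\to\infty$ and the condition in (a) holds, then w.h.p. $\max_j|\hat\theta_j-\theta_j^0|\le\ell^{-10}/N$ after relabeling.

**Theorem 2.** Assume H, and replace $T(k)$ by $T(k)+kw(N)$, where $0\le w(N)=O(\log N)$.

(a) If $w(N)/\log\log N\to\infty$ as $N\to\infty$, then $\Pr(\hat q=q)\to1$, with no further relation between $M$ and $N$.

(b) If $\limsup w(N)/\log\log N<\frac12$ and $M=o(N\log N)$, then $\Pr(\hat q>q)\to1$.

The condition in Theorem 1(a) is automatic for a fixed array. The first half of the next proposition is essentially the result of [1, 4]. The second half shows why H requires $N\ge2q$, where [1] asks only for $N>q$.

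**Proposition 3.** Fix $N\ge\max(2,2q)$, distinct directions, and $S\succeq 0$ with positive diagonal. Then almost surely $\hat q=q$ for all large $M$. If $q<N<2q$, there are $q$ uncorrelated sources for which almost surely $\hat q\ne q$ for all large $M$.

## IV. Examples and Comparisons

The exponent comes from balancing two quantities. A group of $d\ge3$ spurious directions gains $d\ell+(\nu_d+d/2-1)\log\ell+O_P(1)$ in log-likelihood, by Lemmas B.1 and C.1. By (8), it is charged $d\ell+\nu_d\log(M/N)+O(1)$.

| $q$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\gamma_q$ | 9/8 | 38/35 | 16/15 | 19/18 |
| critical group size $d$ | 4 | 5 | 5 or 6 | 6 |

Under H, therefore, $M\sim N\log N$ fails for every $q$, and $M\sim N(\log N)^{1.13}$ succeeds for every $q$. These distinctions are asymptotic and emerge slowly.

The exponent $-1/2$ in the SNR assumption cannot be lowered for any method. The Kullback–Leibler divergence between one source and no source is $Mh(1+S_{11})\le MS_{11}^2/2$. By contrast, a sample eigenvalue separates from the noise only at an array SNR of order $\sqrt{N/M}$ [8]. For $M\sim N\log^2N$ this level is $1/\log N$, whereas Theorem 1 covers array SNRs of $N^{-0.49}$, even for fully coherent sources.

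## V. Conclusions

Under H, the BPD criterion is consistent exactly when $M\gg N(\log N)^{\gamma_q}$. Its penalty accounts exactly for the covariance parameters at fixed directions, by (6). The term $\log\binom Nk$ slightly undercharges the search over continuous directions, and the missing charge per source has order $\log\log N$.

We have not determined the best constant in that charge. We also do not treat growing $q$, the range $M<2N$, or almost sure convergence on growing arrays.

## Appendix A: Preliminary Estimates

In Appendices A–C we assume H and $N\to\infty$.

**Lemma A.1.**

(a) For $\theta,\theta'\in\mathbb T^r$, $\|P_\theta-P_{\theta'}\|\le N\sum_j|\theta_j-\theta_j'|$.

(b) Let $1\le r\le N/4$ and $0<\delta\le1$. If every entry of $\psi\in\mathbb T^r$ is at least $\delta/N$ from $\phi$, then $\|P_\psi^\perp a(\phi)\|\ge\frac12(\delta/16r)^r$.

(c) Fix $r$. For all $\psi\in\mathbb T^r$ and unit $x\in V_\psi$,

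$$\max_p|x_p|\le CN^{-1/2},\qquad |a(\phi)^Hx|\,|\Phi_\psi(e^{-i\phi})|\le C/N.$$

*Proof.* (a) Change one root $z_1$ to $z_1'$. If $f=(z-z_1)g\in V_\theta^\perp$, then $(z-z_1')g\in V_{\theta'}^\perp$. Division shows that every coefficient of $g$ has modulus at most $\sum|f_p|$, so $\|g\|\le N\|f\|$. Thus $f$ lies within $N|z_1-z_1'|\,\|f\|$ of $V_{\theta'}^\perp$. The two spaces have equal dimension, so this bounds the difference of their projections. Sum over the roots.

(b) Rotate so that $\phi=0$. Let $z_j=e^{-i\psi_j}$, $b=\lfloor N/2r\rfloor$ and $n_j=\min(b,\lfloor\pi/|\psi_j|\rfloor)$. Then $|1-z_j^{n_j}|\ge\delta/8r$. With $n=\lceil N/2\rceil$, the polynomial

$$f=(1+z+\dots+z^{n-1})\prod_j(z^{n_j}-z_j^{n_j})$$

lies in $V_\psi^\perp$. It satisfies $\|f\|\le2^r\sqrt n$ and $|f(1)|\ge n(\delta/8r)^r$, which proves (b).

(c) Let $u_j=b^{-1}\sum_{n=1}^b(z/z_j)^{\pm n}$, with the plus sign if $p<N/2$ and the minus sign otherwise. Then $f=z^p\prod_j(1-u_j)\in V_\psi^\perp$. On the unit circle $|u_j|\le1$, and $\|u_j\|=b^{-1/2}$. Hence $|x_p|\le\|z^p-f\|\le2^rb^{-1/2}$.

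Next, $x$ is orthogonal to $z^p\Phi_\psi$ for $0\le p<N-r$. So $x\overline{\Phi_\psi}$ has at most $2r$ nonzero Fourier coefficients, each $O(N^{-1/2})$. This gives the second bound. Q.E.D.

For Hermitian $H$ with $I+H\succ0$, we shall use the elementary inequality

$$\operatorname{tr}h(I+H)\ge\frac{\|H\|_F^2}{2+2\|H\|_F}.\tag{A.1}$$

**Lemma A.2.** W.h.p., for all $1\le r\le N$ and $U\in\mathcal V_r$,

$$Z(U)\le4K_r(1/4)+48r\ell.\tag{A.2}$$

W.h.p., for all $r\le2\ell^2$ and $U,U'\in\mathcal V_r$,

$$\|W_U\|_F^2\le Cr(r+\ell),\qquad\big|\|W_U\|_F^2-\|W_{U'}\|_F^2\big|\le Cr(r+\ell)\|P_U-P_{U'}\|.\tag{A.3}$$

Uniformly over the latter range, with $Y_0=(\operatorname{tr}W)^2/2N=O_P(1)$,

$$Y(U)=Y_0+o_P(1),\qquad Z(U)=\tfrac12\|W_U\|_F^2+Y_0+o_P(1).\tag{A.4}$$

*Proof.* We have $\mathbb E\|W\|_F^2=N^2$ and $\mathbb E\operatorname{tr}Q^{-1}=MN/(M-N)\le2N$. So w.h.p. both $\|W\|$ and $\|Q^{-1}\|$ are at most $N^2$. The derivative of $w\mapsto Mh(1+w/\sqrt M)$ is then at most $N^4$ in modulus between the extreme eigenvalues of $W$.

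A unitary matrix within $2\|P_U-P_{U'}\|$ of $I$ maps $U$ onto $U'$. Weyl's inequality therefore gives $|Z(U)-Z(U')|\le CN^7\|P_U-P_{U'}\|$. By Lemma A.1(a), rounding all directions to a grid of $N^{10}$ points changes $Z$ by $o(1)$. For each of the $N^{10r}$ grid tuples,

$$\Pr\big(Z>4K_r(1/4)+44r\ell\big)\le N^{-11r}.$$

A union bound proves (A.2).

By (7) and (A.1), the first bound in (A.3) follows for all $r\le4\ell^2$. The second follows because $U$ and $U'$ lie in a common member of $\mathcal V_{2r}$. Taylor expansion gives (A.4), since $\mathbb E(\operatorname{tr}W)^2=N$ and $|\operatorname{tr}W_U|\le C\ell^3$. Q.E.D.

Let $G$ be the $N\times N$ Hermitian Gaussian matrix with density proportional to $e^{-\|G\|_F^2/2}$.

**Lemma A.3.** Uniformly over deterministic $U$ of dimension $r\le\ell^2$ and Borel sets $\mathcal A$,

$$\Pr(W_U\in\mathcal A)=(1+o(1))\Pr(G_U\in\mathcal A)+O(e^{-\ell^5}).$$

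*Proof.* The density of $W_U$ is proportional to $\det(I+w/\sqrt M)^{M-r}e^{-\sqrt M\operatorname{tr}w}$. On the ball $\|w\|_F\le\ell^3$ this equals $\exp(-\frac12\|w\|_F^2+O(\ell^9/\sqrt M))$. Outside the ball, $Z(U)\ge\ell^6/4$ by (A.1), which has probability at most $e^{K_r(1/4)-\ell^6/16}\le e^{-\ell^5}$. The Gaussian mass outside the ball is also at most $e^{-\ell^5}$. The normalizing constants therefore have ratio $1+o(1)$. Q.E.D.

For $V=V_\theta\in\mathcal V_k$ with $k+q<N$, let $R\in\mathcal M(V)$ attain $\Lambda(V)$. Write

$$R^{-1}=\tau I+H,\quad H=P_VHP_V,\qquad B=I-R_0^{1/2}R^{-1}R_0^{1/2},\qquad\beta=1-\tau.$$

The matrix $B$ leaves $U=V_{(\theta^0,\theta)}$ invariant and equals $\beta I$ on $U^\perp$. Moreover,

$$\Lambda(V)=\sqrt M\operatorname{tr}(BW)-M\operatorname{tr}h(I-B).\tag{A.5}$$

**Lemma A.4.** Let $k_0=\eta\ell/(50\log\ell)$. W.h.p. the following holds for all $k\le k_0$ and $\theta\in\mathbb T^k$. If $\Lambda(V_\theta)\ge-\log^2M$, then $\theta$ has an entry within $\ell^{-10}/N$ of each true direction, and so $k\ge q$. If $\Lambda(V_\theta)\ge0$, then also $\sqrt M\|B\|_F\le C\ell$.

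*Proof.* Since $|\beta|\le\|B\|_F/\sqrt{N-k-q}$, Lemma A.2 gives $|\operatorname{tr}(BW)|\le C\ell\|B\|_F$ w.h.p. By (A.1) and (A.5), $\sqrt M\|B\|_F$ is at most $C\log M$ under the first hypothesis and at most $C\ell$ under the second. In particular $\tau\to1$.

Let $\psi=(\theta,\theta_2^0,\dots,\theta_q^0)$ and $\rho=\|P_\psi^\perp a(\theta_1^0)\|$. Choose a unit vector $f\perp V_\psi$ with $A^Hf=\rho e_1$. As $R^{-1}f=\tau f$,

$$BR_0^{-1/2}f=R_0^{-1/2}(\beta f-\tau\rho ASe_1).$$

Since $R_0\succeq I$, this gives $\tau\rho\|R_0^{-1/2}ASe_1\|\le2\|B\|$.

By H and Lemma A.1(b), there is a vector $v$ with $A^Hv=e_1$ and $\|v\|\le C$. It satisfies $v^HASe_1=S_{11}$ and $v^HR_0v=\|v\|^2+S_{11}$. The Cauchy–Schwarz inequality yields

$$2\|B\|\ge\frac{\tau\rho S_{11}}{\sqrt{C+S_{11}}}\ge\kappa\tau\rho M^{-1/2+\eta}.\tag{A.6}$$

If no entry of $\theta$ were within $\ell^{-10}/N$ of $\theta_1^0$, Lemma A.1(b) would give $\rho\ge\frac12\ell^{-11(k_0+q)}\ge N^{-\eta/4}$. Then (A.6) would contradict the bound on $B$. The same argument applies to each source. Q.E.D.

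## Appendix B: Upper Bounds on the Likelihood Gain

We use the following case of Talagrand's bound [17, Theorem 2.4]. Suppose that a set $\mathcal B$ of Euclidean unit vectors is covered by $(C_1/\epsilon)^v$ balls of radius $\epsilon$ for every $\epsilon\in(0,1)$. If $g$ is standard Gaussian and $u\ge1+\sqrt v$, then

$$\Pr\Big(\sup_{b\in\mathcal B}\langle b,g\rangle>u\Big)\le C(C_1,v)\,u^{v-1}e^{-u^2/2}.\tag{B.1}$$

**Lemma B.1.**

(a) W.h.p., $s\Lambda_{q+d}<\operatorname{pen}(d)$ for all $\ell^2<d<N-q$.

(b) For any deterministic $\epsilon\in[\ell^{-3},\frac12]$, w.h.p., for all $1\le d\le\ell^2$,

$$(1-\epsilon)\Lambda_{q+d}\le\nu_d\log(1/\epsilon)+d\ell+Cd\log\ell.$$

(c) For fixed $d\ge1$, $\ \Lambda_{q+d}\le d\ell+(\nu_d+d/2-1)\log\ell+O_P(1)$.

*Proof.* Write $k=q+d$.

(a) By (4), $K_k(u)+\binom k2\log(1-u)$ is convex in $u$ and vanishes at zero. Since $c\le\frac12$, we have $4s\log\frac43\le0.9\log\frac1c$. Hence

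$$4sK_k(1/4)\le K_k(s)-0.1\tbinom k2\log(1/c).$$

For $r=\min(k+q,N)$, formula (5) gives $K_r(1/4)\le K_k(1/4)+Ck$. By (3) and (A.2),

$$s\Lambda_k\le K_k(s)-0.1\tbinom k2\log(1/c)+Ck\ell.$$

On the other hand, (6) and (7) give $\operatorname{pen}(d)\ge K_k(s)-C\log(1/c)-q\ell$. As $k>\ell^2$, this proves (a).

(b) Let $\theta$ attain $\Lambda_k$, so that $\Lambda_k\le Z(V_{(\theta^0,\theta)})$. If $k\le k_0$, replace the $q$ entries supplied by Lemma A.4 by $\theta^0$, and round the other $d$ entries to a grid of $\lceil N\ell^7\rceil$ points. If $k>k_0$, round all $k$ entries. By Lemmas A.1(a) and A.2, $Z$ changes by $o_P(1)$, uniformly.

In both cases there are at most $N^d\ell^{Cd}$ resulting subspaces, since $N^q\le\ell^{Ck}$ when $k>k_0$. By (7),

$$K_{k+q}(1-\epsilon)\le\nu_d\log(1/\epsilon)+Cd\log\ell.$$

Markov's inequality now proves (b), with a union-bound error of at most $\sum_d\ell^{-d}$.

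(c) The main point is that moving the true directions gains only $O_P(1)$.

Let $\theta=(\theta',\psi)$ attain $\Lambda_k$, where $\theta'$ consists of the $q$ entries near $\theta^0$. Put

$$V=V_\theta,\qquad V'=V_{(\theta^0,\psi)},\qquad U=V_{(\theta^0,\theta)},\qquad E=U\ominus V'.$$

We have $(B-\beta I)P_0^\perp=-R_0^{1/2}HP_0^\perp$. Hence $\|HP_0^\perp\|\le2\|B\|$ and

$$P_E(B-\beta I)P_0^\perp=-(P_EP_V)HP_0^\perp .$$

Here $\|P_EP_V\|\le\|P_V-P_{V'}\|\le q\ell^{-10}$. By Lemma A.4, $\sqrt M\|P_EBP_0^\perp\|\le C\ell^{-9}$.

In (A.5), the part on $U^\perp$ is at most $Y(U)=O_P(1)$. On $U$, expand to second order, discard the blocks of $B$ just estimated at a cost of $o(1)$, and complete the square in the other blocks. This gives

$$\Lambda_k\le\tfrac12\|W_{V'}\|_F^2+\|P_EWP_0\|_F^2+O_P(1).\tag{B.2}$$

Now replace $\theta'$ by $\theta^0$ and round $\psi$ to the uniform grid of $N\lceil\ell\rceil$ points. All projections move by $O(1/\ell)$. The old and new spaces lie in one member of $\mathcal V_r$ with $r$ bounded. By Lemma A.2, both $Z(U)$ and the right side of (B.2) change by $O_P(1)$.

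Call a grid tuple $\psi$ *bad* if $\|P_\psi P_1\|_F^2>N^{-1/2}$. By rotation invariance, the grid average of $P_\psi$ is diagonal with trace $d$. Lemma A.1(c) then bounds the average of $\|P_\psi P_1\|_F^2=\operatorname{tr}(P_\psi P_1)$ by $C/N$. So there are at most $CN^{d-1/2}\ell^d$ bad tuples. By Markov's inequality and (7) with $\epsilon=1/\ell$, w.h.p. all of them have $Z(U)\le(d-\frac14)\ell$. This suffices for them, because $\nu_d+d/2\ge1$.

For every other tuple, $U=V_1+V_\psi$ and $V'=V_0+V_\psi$ are nearly orthogonal sums, and $\|P_E-(P_1-P_0)\|\le CN^{-1/4}$. Thus $\|P_EWP_0\|_F\le\|W_{V_1}\|_F+o_P(1)=O_P(1)$, uniformly.

As $\|W_{V_0}\|_F=O_P(1)$, it remains to bound $\frac12\|\Pi_\psi W\|_F^2$ on the grid, where

$$\Pi_\psi W=P_{V'}WP_{V'}-P_0WP_0 .$$

The map $\Pi_\psi$ is an orthogonal projection of rank $2\nu_d$ on Hermitian matrices. Divide the grid into $N^d$ cubes of side $2\pi/N$. Within one cube, all the spaces $V'$ lie in a subspace of dimension at most $q+d\lceil\ell\rceil$, so Lemma A.3 replaces $W$ by $G$.

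By Lemma A.1(a), the unit vectors in the ranges of these $\Pi_\psi$ have covering numbers at most $(C/\epsilon)^{2\nu_d-1+d}$. By (B.1), the maximum of $\frac12\|\Pi_\psi G\|_F^2$ in a cube exceeds $t$ with probability at most $Ct^{\nu_d+d/2-1}e^{-t}$. Summing over the cubes proves (c). Q.E.D.

## Appendix C: Lower Bounds on the Likelihood Gain

For $b>0$, let $\varpi(b)=\Pr(\frac12\|G_{V_1}\|_F^2\le b)$. This number is positive, depends only on $b$ and $q$, and tends to one as $b\to\infty$.

**Lemma C.1.**

(a) Fix $d\ge3$ and $b>0$. Let $t=d\ell+(\nu_d+d/2-1)\log\ell-\omega$, with deterministic $|\omega|\le\log\ell$. Then

$$\Pr(\Lambda_{q+d}-\Lambda_q\ge t-b-1)\ge\frac{\varpi(b)}{1+Ce^{-\omega}}-o(1).$$

(b) Suppose $c\ell\to\infty$, and fix $\alpha\in(0,\frac12)$. There is a deterministic $d\asymp c\ell$ such that

$$s(\Lambda_{q+d}-\Lambda_q)\ge\nu_d\log(1/c)+d\log(N/d)+\alpha d\log\ell-O_P(1).$$

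*Proof.* Steps 1 and 2 apply to any $d\le C\ell$.

*Step 1: candidate directions.* Take an arc of length $\kappa$ at distance at least $\kappa$ from the true directions. Inside it choose $d$ subarcs whose lengths and gaps are of order $1/d$. In each, place $n\asymp N\sqrt\ell/d$ points with spacing $1/(N\sqrt\ell)$. A candidate $\psi$ takes one point from each subarc, so there are $n^d$ candidates.

For each point $\phi$, project $a(\phi)$ onto the Fourier vectors $a(2\pi m/N)$ with $|2\pi m/N-\phi|\le\ell^{20}/N$, and normalize. Call the result $\tilde a(\phi)$. Since $|a(\phi)^Ha(\phi')|\le\pi/(N|\phi-\phi'|)$, we have $\|\tilde a(\phi)-a(\phi)\|\le C\ell^{-10}$.

Let $\mathcal F$ be the span of all the Fourier vectors used. Lemma A.1(c) gives $\|P_{\mathcal F}P_1\|\le CN^{-1/2}$. Take an orthonormal basis $v_1,\dots,v_{2q}$ of $V_1$ whose first $q$ members span $V_0$. There are orthonormal vectors $\tilde v_j\perp\mathcal F$ with $\|\tilde v_j-v_j\|\le CN^{-1/2}$. Let $\tilde V_1$ be their span.

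The system $\tilde v_1,\dots,\tilde v_q,\tilde a(\psi_1),\dots,\tilde a(\psi_d)$ is orthonormal. Form the matrix of $W$ in this system and omit its leading $q\times q$ block. Let $g(\psi)\in\mathbb R^{2\nu_d}$ list the remaining diagonal entries, and $\sqrt2$ times the real and imaginary parts of the remaining upper entries. Put $x(\psi)=\frac12|g(\psi)|^2$.

Apply Markov's inequality, (7) and (A.1) to spans of pairs of vectors. W.h.p. we get $|y^HWy'|\le C\sqrt\ell\,\|y\|\|y'\|$ for all $y,y'$ among the vectors $a,\tilde a,a-\tilde a,v,\tilde v,v-\tilde v$. Removing the tildes therefore changes $x(\psi)$ by $o(1)$, uniformly. The system without tildes has Gram matrix $I+O(d^2/N)$. By (3) and (A.4),

$$\Lambda_{q+d}\ge\max_\psi x(\psi)+Y_0-o_P(1).$$

By (3) and Lemmas A.2 and A.4, $\Lambda_q\le\frac12\|W_{V_1}\|_F^2+Y_0+o_P(1)$. Hence

$$\Lambda_{q+d}-\Lambda_q\ge\max_\psi x(\psi)-\tfrac12\|W_{\tilde V_1}\|_F^2-o_P(1).\tag{C.1}$$

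*Step 2: the second moment.* For a level $t$ and a set $\mathcal O$ of unit vectors, define

$$\mathcal E_\psi=\{t\le x(\psi)\le t+1,\ \ g(\psi)/|g(\psi)|\in\mathcal O\}.$$

Write $\Pr_G$ for probabilities with $G$ in place of $W$. Then $g(\psi)$ is standard Gaussian, and $p=\Pr_G(\mathcal E_\psi)$ does not depend on $\psi$. Our choices will give $p\ge e^{-C\ell^2}$.

For $J\subset\{1,\dots,d\}$ of size $j$, let $x_J$ be the part of $x$ that involves only the vectors $\tilde v$ and the $\tilde a(\psi_l)$ with $l\in J$. Under $\Pr_G$ it is gamma with shape $\nu_j$.

For two candidates, take $J=\{l:|\psi_l-\psi_l'|\le2\ell^{20}/N\}$. For $l\notin J$, the vectors $\tilde a(\psi_l)$ and $\tilde a(\psi_l')$ are orthogonal. Under $\Pr_G$, three groups are therefore independent: the coordinates of $g(\psi)$ outside $x_J$, those of $g(\psi')$ outside $x_J$, and all their remaining coordinates. The matrix $G_{\tilde V_1}$ is independent of all three.

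For $l\in J$, let $m_l$ be the signed number of grid steps from $\psi_l$ to $\psi_l'$, so $|m_l|\le\ell^{21}$. With $\rho_l=|\tilde a(\psi_l)^H\tilde a(\psi_l')|$, the Dirichlet kernel gives

$$1-\rho_l^2\ge\kappa\min(1,m_l^2/\ell).\tag{C.2}$$

The entries in position $(l,l')$ of the two matrices have correlation of modulus $\rho_l\rho_{l'}$, where $\rho=1$ for a vector $\tilde v$. Such pairs of entries are independent across positions on and above the diagonal.

Define

$$\Sigma=(n^dp)^{-2}\sum_{\psi,\psi':\,J\ne\emptyset}{\Pr}_G(\mathcal E_\psi\cap\mathcal E_{\psi'}).$$

Consider the count $\mathbf 1\{\frac12\|W_{\tilde V_1}\|_F^2\le b\}\sum_\psi\mathbf 1_{\mathcal E_\psi}$. Each term in its first two moments depends on a compression of dimension at most $2q+2d$, so Lemma A.3 applies. The Cauchy–Schwarz inequality and (C.1) give

$$\Pr(\Lambda_{q+d}-\Lambda_q\ge t-b-1)\ge\frac{\varpi(b)}{1+\Sigma}-o(1).\tag{C.3}$$

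From now on, probabilities and expectations refer to $G$.

*Step 3: proof of (a).* Let $\mathcal O$ be a small fixed cap around the unit vector with equal coordinates. Then $p\ge\kappa t^{\nu_d-1}e^{-t}$, so $n^dp\ge\kappa e^\omega$.

Suppose $0<j<d$. Since $\nu_j/\nu_d<j/d$, a small enough cap ensures $x_J\le(j-\kappa)\ell$ on $\mathcal E_\psi$. By independence and the gamma tail,

$${\Pr}_G(\mathcal E_\psi\cap\mathcal E_{\psi'})\le p\,{\Pr}_G\big(x-x_J\ge t-(j-\kappa)\ell\big)\le p\,\ell^CN^{-(d-j)-\kappa}.$$

For each $\psi$ there are at most $\ell^CN^{d-j}$ such $\psi'$. These pairs contribute $o(1)/(n^dp)$ to $\Sigma$.

Suppose $j=d$. Let $\zeta^2$ be the maximum of $1-\varrho^2$ over the correlation moduli $\varrho$ of corresponding entries. By (C.2), $\ell\zeta^2\ge\kappa\min(\ell,|m|^2)$.

Put $u=\sqrt{2t}$. On $\mathcal E_\psi$ we have $|g(\psi)|\le u+1/u$, and every coordinate is at least $\kappa u$. Given such a $g(\psi)$, the vector $g(\psi')$ is Gaussian. Its mean has norm at most $(1-\kappa\zeta^2)(u+1/u)$, and its covariance is at most $\zeta^2I$. The conditional probability that $|g(\psi')|\ge u$ is therefore at most $Ce^{-\kappa\ell\zeta^2}$. Since

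$$\sum_{m:\ \max_l|m_l|\le\ell^{21}}e^{-\kappa\min(\ell,|m|^2)}\le C,$$

we obtain $\Sigma\le C/(n^dp)\le Ce^{-\omega}$. Now (C.3) proves (a).

*Step 4: parameters for (b).* Write $\lambda=\log(N/d)+\alpha\log\ell$. Let $d$ be the least positive integer with $(q+d/2)h(1/c)\ge\lambda$. As $h(1/c)\asymp1/c$, we have

$$d\asymp c\ell\to\infty,\qquad\lambda\sim\ell,\qquad(q+d/2)h(1/c)=\lambda+O(1/c).$$

Define $t$ by $st=\nu_d\log(1/c)+d\lambda$. Then $ct=\nu_d+O(d)$ and $t\asymp d\ell$.

Put $j^*=\min(j,d-j)$. Let $\mathcal O$ be the set of unit vectors for which

$$|x_J/x-\nu_j/\nu_d|\le j^*d^{-5/4}\quad\text{for every }J.$$

Its measure tends to one. To see this, use $x_J$ if $j\le d/2$ and $x-x_J$ otherwise. This variable is gamma with shape at most $2j^*d$. By Bernstein's inequality, it deviates from its mean by more than $j^*d^{2/3}$ with probability at most $2e^{-\kappa j^*d^{1/3}}$. There are at most $2d^{j^*}$ sets for each $j^*\ge1$, and $x/\nu_d=1+O_P(1/d)$. So w.h.p. all the ratios deviate by $O(j^*d^{-4/3})$.

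The gamma density $f$ of shape $\nu_d$ satisfies $f(t)=ce^{-d\lambda}f(ct)$, and Stirling's formula gives $f(ct)\ge\kappa/d$. Hence

$$p\ge\kappa e^{-d\lambda}/\ell.\tag{C.4}$$

Let $L_J=c^{\nu_j}e^{sx_J}$, which has mean one, and let $L=L_{\{1,\dots,d\}}$. On $\mathcal E_\psi$ we have $d\lambda\le\log L\le d\lambda+1$. Since $d\nu_j/\nu_d=j-j(d-j)/(2q+d)\le j-j^*/3$, we also have

$$\log L_J\le\frac{\nu_j}{\nu_d}(d\lambda+1)+Cj^*\ell d^{-1/4}\le t_j:=j\lambda+1-j^*\lambda/4.$$

*Step 5: proof of (b).* Primes refer to $\psi'$. The factors $L/L_J$ and $L'/L_J'$ have mean one and are independent of each other and of $(L_J,L_J')$. Therefore

$${\Pr}_G(\mathcal E_\psi\cap\mathcal E_{\psi'})\le e^{-2d\lambda}\,\mathbb E\big[L_JL_J'\mathbf 1\{L_J,L_J'\le e^{t_j}\}\big]\le e^{-2d\lambda+t_j}\,\mathbb E\sqrt{L_JL_J'}.$$

The last expectation factors over matrix entries. A complex entry with correlation modulus $\varrho$ contributes

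$$\frac{c}{(1-s/2)^2-s^2\varrho^2/4}=\Big(1+\frac{s^2(1-\varrho^2)}{4c}\Big)^{-1},$$

and a real entry contributes the square root of this. Keep only the off-diagonal positions in $J\times J$. Using $\rho_l\rho_{l'}\le\min(\rho_l,\rho_{l'})$ and (C.2),

$$\mathbb E\sqrt{L_JL_J'}\le\prod_{l\in J}\Big(1+\frac\kappa c\min(1,m_l^2/\ell)\Big)^{-(j-1)/2}.$$

Let $\Omega_j$ be the sum of one such factor over $|m|\le\ell^{21}$. Always $\Omega_j\le3\ell^{21}$. If $j>d/2$, then $j\to\infty$ and $j/c\asymp\ell$. Bernoulli's inequality then bounds the factor by $(1+\kappa\min(\ell,m^2))^{-22}$, so $\Omega_j\le C$.

Since $e^\lambda/n\le C\ell^{\alpha-1/2}$, (C.4) gives

$$\Sigma\le C\ell^2\sum_{j=1}^d\binom dj\big(C\ell^{\alpha-1/2}\Omega_j\big)^je^{-j^*\lambda/4}.$$

The terms with $j\le d/2$ total at most $C\ell^2\sum_{j\ge1}(\ell^CN^{-1/5})^j\to0$. The others total at most $C\ell^22^d(C\ell^{\alpha-1/2})^{d/2}$, which tends to zero because $d\to\infty$. Thus $\Sigma\to0$. Since $b$ is arbitrary in (C.3), part (b) follows. Q.E.D.

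## Appendix D: Proofs of the Main Results

**Fixed arrays and Proposition 3.** Fix $N$. By (5) and (6),

$$T(k)-T(q)=\tfrac12(k^2-q^2)\log M+O(1).$$

The leading coefficient is thus $k^2/2$, which corrects the value $k(k+1)/2$ in [1, (A.13)].

For fixed sources, the law of the iterated logarithm gives $\|W\|_F^2=O(\log\log M)$ almost surely. Hence $\Lambda_k\le Z(\mathbb C^N)=O(\log\log M)$, which excludes overestimation.

Let $N\ge2q$, and suppose that an order $k<q$ is selected. Then $\Lambda_k\ge-C\log M$, so (A.1) and (A.5) give $\sqrt M\|B\|_F\le C\log M$. Some true direction, say $\theta_1^0$, is at least a fixed distance from all the selected directions. Since $k+q<N$, the derivation of (A.6) applies, with the polynomials $\Phi_\psi$ replacing Lemma A.1(b) to give $\|v\|\le C$ and $\rho\ge\kappa$. Now (A.6) contradicts the bound on $B$.

This proves the first assertion of Proposition 3. If the sources vary as in H, the bound on $W$ still holds w.h.p. The same argument then gives $\Pr(\hat q=q)\to1$, with or without the added penalty $kw(N)$.

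If $q<N<2q$, take $S=I$ and $q$ distinct Fourier directions. The other $N-q$ Fourier vectors span $V_0^\perp$, and $R_0=I+P_0$ belongs to $\mathcal M(V_0^\perp)$. Thus $\Lambda_{N-q}\ge0$, and the smaller order $N-q$ eventually beats $q$. The example exploits the fact, noted in [18], that this data term does not force the fitted signal covariance to be positive semidefinite. Q.E.D.

By passing to subsequences, we may assume $N\to\infty$ in the remaining proofs.

**Proof of Theorem 1.** Selecting $k<q$ requires $\Lambda_k\ge-C\log M$, by (6) and (7). Lemma A.4 excludes this w.h.p. It also gives the stated accuracy of the directions whenever $\hat q=q$.

*Sufficiency.* Suppose $M/(N\ell^{\gamma_q})\to\infty$, so that $\log(1/c)-\gamma_q\log\ell\to\infty$. As $\Lambda_q\ge0$, it suffices to show that w.h.p. $s\Lambda_{q+d}<\operatorname{pen}(d)$ for all $d\ge1$.

Lemma B.1(a) covers $d>\ell^2$. For $d\le\ell^2$, Lemma B.1(b) with $\epsilon=1/\ell$ and (8) give

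$$\operatorname{pen}(d)-\Lambda_{q+d}\ge\big[(\gamma_q-1-2/\ell)\nu_d-Cd\big]\log\ell .$$

Since $\gamma_q>1$, this is positive for all $d$ above a constant. For each remaining $d$, the definition of $\gamma_q$ gives $\nu_d+d/2-1\le\gamma_q\nu_d$. Lemma B.1(c) then yields

$$\operatorname{pen}(d)-\Lambda_{q+d}\ge\nu_d\big[\log(1/c)-\gamma_q\log\ell\big]-O_P(1),$$

which tends to infinity in probability.

*Necessity and part (b).* Consider a subsequence on which $c\ell^{\gamma_q}\ge\kappa$. We may assume that $c\ell$ either tends to infinity or is bounded.

If $c\ell\to\infty$, Lemma C.1(b) and the reverse form of (8) give

$$s(\Lambda_{q+d}-\Lambda_q)-\operatorname{pen}(d)\ge\alpha d\log\ell-Cd-O_P(1).\tag{D.1}$$

So $\hat q>q$ w.h.p.

If $c\ell$ is bounded, take $d\ge3$ attaining the maximum in $\gamma_q$. The level $t$ of Lemma C.1(a) satisfies

$$st-\operatorname{pen}(d)=\nu_d\log(c\ell^{\gamma_q})-\omega+O(1).$$

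Take $b=1$ and let $\omega$ be a sufficiently negative constant. Lemma C.1(a) gives $\liminf\Pr(\hat q>q)>0$, which proves necessity.

If moreover $c\ell^{\gamma_q}\to\infty$, take $\omega=\min(\log\ell,\log(c\ell^{\gamma_q}))$. Then both $\omega$ and $st-\operatorname{pen}(d)$ tend to infinity. Hence $\liminf\Pr(\hat q>q)\ge\varpi(b)$ for every $b$, which proves (b). Q.E.D.

**Proof of Theorem 2.** Since $w(N)=O(\log M)$, underestimation is excluded as before.

For (a), consider first a subsequence with $M\ge N\ell^2$. The sufficiency proof above excludes overestimation, and the added penalty only helps. On a subsequence with $M<N\ell^2$, apply Lemma B.1(b) with $\epsilon=c$. By (8), w.h.p.

$$s\Lambda_{q+d}\le\operatorname{pen}(d)+Cd\log\ell<\operatorname{pen}(d)+dw(N)\qquad(1\le d\le\ell^2).$$

Lemma B.1(a) covers larger $d$.

For (b), we have $c\ell\to\infty$. Apply (D.1) with $\limsup w(N)/\log\ell<\alpha<\frac12$. Q.E.D.
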